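# FED-DUET: THE COMMUNICATION COST OF KEEPING LOCAL-PLAY AND GLOBAL-MODEL REGRET SMALL TOGETHER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A federated online learner can be judged by the decisions its clients play or by the average of those decisions. The recent analysis of Fed-MOZOO bounds both regrets, but the two bounds call for different stepsizes. We ask how much communication one algorithm needs to control both. For convex Lipschitz losses on the unit ball with smoothness $h\in[1,\infty]$, local-play regret $a$ and global-model regret $b\ge a$ take

$$\Theta\!\left(\min\Big\{\frac1{b^2},\frac hb\Big\}\Big(1+\log\frac ba\Big)\right)$$

communication rounds. The conflict between the two regrets is therefore real, but it costs only a logarithm, whereas the existing guarantee needs order $\sqrt d/(ab)$ rounds. Our algorithm, FED-DUET, attains the bound in every dimension with two-point function-value feedback once the horizon is of order $d/a^2$. The lower bound applies to all algorithms, even with full information, in sufficiently high dimension. We also determine the trade-off between local-play regret and consensus drift in every dimension.

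## 1 INTRODUCTION

In federated online learning, clients act on streaming losses and exchange information only occasionally (Patel et al., 2023). Between exchanges, a client that responds to its own data can improve its decisions. The same response moves it away from the other clients and may damage their average model.

The Fed-MOZOO paper (Anonymous, 2027) measures these effects separately, through *local-play regret* and *global-model regret*. Suppose there are $T=KR$ steps and $R$ synchronizations. With stepsize $\eta$, its local-play bound contains $1/(2\eta T)$, and its global-model bound contains $\eta\sqrt{2d}(K-1)$. For $K\ge2$, these bounds certify regrets $a$ and $b$ only if $R\ge\sqrt{2d}/(4ab)$. This leaves a basic question: *Must good local decisions come at the expense of the global model, and how much communication does it take to have both?*

Our answer uses the fact that clients which move apart can be made to earn a surplus in local-play regret. The server measures this surplus and spends it on reducing the stepsize. Drift then shrinks the stepsize multiplicatively, so the squared drift summed over communication blocks is only logarithmic.

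Our contributions are the following.

- For Lipschitz losses, FED-DUET has local-play regret $\mathcal O(\sqrt{d/T})$ and, in the same run, global-model regret $\mathcal O\big(\sqrt{d/T}+\sqrt{\log(3+K/d)/R}\big)$.
- For $h$-smooth losses, the communication term improves to $h/R$ times a logarithm. No similarity across clients or across time is assumed.
- We prove that the logarithm is necessary. This determines the number of rounds up to universal constants, jointly in $a$, $b$ and $h$.

## 2 RELATED WORK

### 2.1 Online and Zeroth-Order Federated Optimization

Patel et al. (2023) study local-play regret and show that independent learners are optimal for Lipschitz losses under gradient feedback. Mini-batching (Dekel et al., 2012) makes the two regrets equal, but against an adversary it needs order $1/a^2$ rounds to reach regret $a$. Anonymous (2027) treats both regrets and is the closest work to ours.

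For smooth losses, Sahu et al. (2026) bound the regret of the virtual average on the way to a network-regret guarantee. They assume that projections are inactive. Under heterogeneity of order one, their bound has a communication term of order $R^{-2/3}$. We obtain $R^{-1}$ and enforce the constraint at every client.

### 2.2 Adaptive Stepsizes and Regret Trade-offs

Several ingredients of our method have precedents. Averaging in the dual space is due to Yuan et al. (2021), and pulling clients toward the server state is the idea of FedProx (Li et al., 2020). AdaHedge (de Rooij et al., 2014) sets its learning rate from accumulated Jensen gaps. We also use a third-derivative condition of Bach (2010), and we keep decisions feasible with a local ellipsoid, as do Abernethy et al. (2008).

For a single learner, trade-offs between regrets to different comparators were studied by Even-Dar et al. (2008) and Koolen (2013). Kapralov & Panigrahy (2011) use discounting for that purpose. In our problem the comparator is the same for both regrets, and the trade-off comes from limited communication.

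## 3 PROBLEM SETTING

There are $M$ clients and $R$ blocks of $K$ steps, with $T=KR$. Decisions lie in the Euclidean unit ball $\mathcal X\subset\mathbb R^d$. At step $t$, client $m$ plays $x_t^m\in\mathcal X$. Its loss is $\phi_t^m=\langle\lambda_t,\mathbf F_t^m\rangle$, where $\mathbf F_t^m$ is a vector of objectives and $\lambda_t$ is a known probability vector.

A decision may depend on shared or private randomness, on all observations from earlier blocks, and on the client's own observations so far. We write $\operatorname{avg}_m$ for the mean over clients, and set $\bar x_t=\operatorname{avg}_m x_t^m$ and $\phi_t=\operatorname{avg}_m\phi_t^m$.

**Assumption 1** (Loss class $\mathcal C_h$)**.** *Losses and preferences are fixed in advance. Each objective is convex and 1-Lipschitz on a given neighborhood of $\mathcal X$, with $h$-Lipschitz gradient there. Here $h\in[1,\infty]$, and $h=\infty$ imposes no differentiability.*

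For radius $B$, Lipschitz constant $G$ and smoothness $H$, take $h=HB/G$ and multiply all regrets by $BG$.

**Definition 1** (Regrets and drift)**.** *Let $x^\star$ minimize $\sum_t\phi_t$ over $\mathcal X$. Define*

$$\mathrm{Loc}=\frac1T\,\mathbb E\sum_t\big[\operatorname{avg}_m\phi_t^m(x_t^m)-\phi_t(x^\star)\big],\qquad \mathrm{Glob}=\frac1T\,\mathbb E\sum_t\big[\phi_t(\bar x_t)-\phi_t(x^\star)\big],$$

$$\mathrm{Drift}=\frac1T\,\mathbb E\sum_t\operatorname{avg}_m\|x_t^m-\bar x_t\|.$$

## 4 FED-DUET

### 4.1 Two-point estimator and mirror map

Each client draws $u$ uniformly from the unit sphere and forms

$$g_t^m=\frac d{2\delta}\big[\phi_t^m(x_t^m+\delta u)-\phi_t^m(x_t^m-\delta u)\big]u,$$

where $\delta>0$ is small enough for the queries to lie in the given neighborhood. Let $f_t^m(x)$ be the mean of $\phi_t^m$ over the ball of radius $\delta$ about $x$, and let $f_t=\operatorname{avg}_m f_t^m$. These functions are differentiable and inherit convexity, the Lipschitz bound and smoothness. With $\mathbb E_t$ denoting expectation given the history before $u$ is drawn,

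$$\mathbb E_t g_t^m=\nabla f_t^m(x_t^m),\qquad \mathbb E_t\|g_t^m\|^2\le2d,\qquad |f_t^m-\phi_t^m|\le\delta.\tag{4.1}$$

These facts are standard (Flaxman et al., 2005; Shamir, 2017). For the constant $2d$, note that the difference quotient is an odd 1-Lipschitz function of $u$. Its second moment is at most $1/(d-1)$ by the spherical Poincaré inequality, and at most 1 when $d=1$. We analyze the losses $f_t^m$ and add $2\delta$ to each average regret at the end.

Our mirror map is the gradient of $\Phi(\theta)=\sqrt{1+\|\theta\|^2}$. We write $\|v\|_A^2=v^\top Av$.

**Lemma 1** (Mirror map)**.** *Let $z=\nabla\Phi(\theta)$ and $A=\nabla^2\Phi(\theta)$. Then $z\in\mathcal X$, $0\prec A\preceq I$, and the following hold.*

*(a) If $\theta^1,\dots,\theta^M$ have mean $\bar\theta$ and $\Delta=\operatorname{avg}_m\Phi(\theta^m)-\Phi(\bar\theta)$, then*

$$\operatorname{avg}_m\|\nabla\Phi(\theta^m)-\nabla\Phi(\bar\theta)\|^2\le2\Delta,\qquad \|\operatorname{avg}_m\nabla\Phi(\theta^m)-\nabla\Phi(\bar\theta)\|\le3\Delta.$$

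*(b) If $\|v\|\le1/8$, then $\Phi(\theta+v)\le\Phi(\theta)+\langle z,v\rangle+\|v\|_A^2$.*

*(c) If $\|v\|\le1/2$, then $z+Av\in\mathcal X$.*

Appendix A contains the proof.

### 4.2 Local updates and adaptive aggregation

Within a block we index steps by $k=1,\dots,K$. Given an inverse stepsize $W$, a client takes a gradient step and then moves slightly back toward its starting state:

$$\theta_k=\frac{K(\theta_{k-1}-g_k/W)+\theta_0}{K+1}.\tag{4.2}$$

Aggregation uses the weights $\pi_k=\frac1{2K}+\frac12\mathbf 1\{k=K\}$, which sum to one.

**Algorithm 1** FED-DUET

**Require:** $\alpha\ge\sqrt{2d/T}$. Set $W_1=\alpha T$ and $L_1=0$. For blocks $r=1,\dots,R$:

1. Every client starts from $\theta_0^m=\theta_0:=-L_r/(2W_r)$.
2. At step $k$, client $m$ plays $\nabla\Phi(\theta_{k-1}^m)$, forms $g_k^m$, and applies (4.2) with $W=W_r$.
3. At the end of the block, it sends $\sum_k g_k^m$ and $\sum_k\pi_k\Phi(\theta_k^m)$.
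4. The server computes
$$L_{r+1}=L_r+\operatorname{avg}_m\sum_k g_k^m,\qquad U_r=\operatorname{avg}_m\sum_k\pi_k\Phi(\theta_k^m)-\Phi\Big(-\frac{L_{r+1}}{2W_r}\Big).$$
5. It sets $W_{r+1}=W_r\big(1+\tfrac12\min\{U_r,1\}\big)$ and broadcasts $(L_{r+1},W_{r+1})$.

Each message has $d+1$ scalars, and each local step takes $\mathcal O(d)$ operations.

### 4.3 A second stage for smooth losses

For finite $h$, put $\overline W=\max\{W_1,8hK\}$. The two-stage version runs Algorithm 1 until $W_{r+1}\ge9\overline W$. It then sets $\theta=0$ and runs each remaining block as follows. Here $\Pi$ is the projection onto the ball of radius $1/2$.

**Algorithm 2** One block of the second stage

1. The server broadcasts $\theta$ and independent fair bits $\xi_1,\dots,\xi_K$. Clients set $z=\nabla\Phi(\theta)$, $A=\nabla^2\Phi(\theta)$ and $y_0^m=0$.
2. At step $k$, client $m$ plays $z+(1-\xi_k)A\,\Pi y_{k-1}^m$ and sets
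$$\hat g_k^m=2\xi_k g_k^m,\qquad y_k^m=\frac K{K+1}\big(y_{k-1}^m-\hat g_k^m/\overline W\big).$$
3. The server replaces $\theta$ by $\theta^+=\theta-\frac1{16\overline W}\operatorname{avg}_m\sum_k\hat g_k^m$.

All decisions are feasible by Lemma 1(c). The shared bits ensure that every gradient estimate used is taken at the common point $z$, although clients query only next to the points they play.

## 5 THEORETICAL ANALYSIS

We first analyze one block of (4.2). We then show that $U_r$ both bounds the drift and pays for the change of stepsize. This settles the Lipschitz case. In the smooth case, the remaining surplus pays for the second stage.

### 5.1 Progress within one block

**Lemma 2** (Block inequality)**.** *Let $\Psi$ be convex and 1-smooth. Every sequence satisfying (4.2) obeys*

$$\sum_k\pi_k\theta_k=\theta_0-\frac1{2W}\sum_k g_k,\tag{5.1}$$

$$\sum_k\langle g_k,\nabla\Psi(\theta_{k-1})\rangle\le2W\Big[\Psi(\theta_0)-\sum_k\pi_k\Psi(\theta_k)\Big]+\frac1{2W}\sum_k\|g_k\|^2.\tag{5.2}$$

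**Proof.** Summing $(1+1/K)\theta_k=\theta_{k-1}-g_k/W+\theta_0/K$ gives (5.1). Convexity followed by smoothness gives

$$\Big(1+\frac1K\Big)\Psi(\theta_k)\le\Psi(\theta_{k-1})-\frac{\langle g_k,\nabla\Psi(\theta_{k-1})\rangle}W+\frac{\|g_k\|^2}{2W^2}+\frac{\Psi(\theta_0)}K.$$

Sum over $k$ and multiply by $W$. ∎

By (5.1), $-L_{r+1}/(2W_r)=\operatorname{avg}_m\sum_k\pi_k\theta_k^m$. Thus $U_r$ is a Jensen gap of $\Phi$. In particular, $U_r\ge0$ and $W_r$ is nondecreasing.

### 5.2 Drift pays for a smaller stepsize

Let $\bar\theta_k$ and $\bar g_t$ denote client averages. When $t$ is step $k$ of its block, put $\tilde x_t=\nabla\Phi(\bar\theta_{k-1})$.

**Lemma 3** (Pathwise bounds)**.** *Run Algorithm 1 for $N$ blocks. With sums over $t\le NK$, set*

$$\mathcal E=\frac1{2W_1}\sum_t\operatorname{avg}_m\|g_t^m\|^2,\qquad \ell=\log\frac{W_{N+1}}{W_1}.$$

*Then*

$$\sum_t\operatorname{avg}_m\langle g_t^m,x_t^m-x^\star\rangle\le4W_1-2W_{N+1}+\mathcal E,\tag{5.3}$$

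$$\sum_t\langle\bar g_t,\tilde x_t-x^\star\rangle\le2W_{N+1}+\mathcal E,\tag{5.4}$$

$$\sum_t\operatorname{avg}_m\|x_t^m-\tilde x_t\|^2\le12K\ell,\qquad \sum_t\|\bar x_t-\tilde x_t\|\le18K\ell.\tag{5.5}$$

**Proof.** Define

$$V(W,L)=2W\,\Phi\big(-L/(2W)\big)=\sqrt{4W^2+\|L\|^2},\qquad V_r=V(W_r,L_r).$$

The function $V$ is 2-Lipschitz in $W$. Let $\mathcal E_r$ be the contribution of block $r$ to $\mathcal E$. Apply (5.2) with $\Psi=\Phi$ to each client and average:

$$\begin{aligned}\sum_{t\in\text{block }r}\operatorname{avg}_m\langle g_t^m,x_t^m\rangle&\le V_r-V(W_r,L_{r+1})-2W_rU_r+\mathcal E_r\\&\le V_r-V_{r+1}+2(W_{r+1}-W_r)-2W_rU_r+\mathcal E_r.\end{aligned}\tag{5.6}$$

The stepsize rule gives $2W_rU_r\ge4(W_{r+1}-W_r)$. Sum over $r$, and use $V_1=2W_1$ and $V_{N+1}\ge-\langle L_{N+1},x^\star\rangle$. This proves (5.3).

The averages $\bar\theta_k$ also satisfy (4.2), with gradients $\bar g_k$. Lemma 2 and Jensen's inequality therefore bound $\sum_{t\in\text{block }r}\langle\bar g_t,\tilde x_t\rangle$ by the right side of (5.6) without the term $-2W_rU_r$. Summing proves (5.4).

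Finally, let $\Delta_k=\operatorname{avg}_m\Phi(\theta_k^m)-\Phi(\bar\theta_k)\ge0$. Since $\Delta_0=0$, Jensen's inequality gives

$$U_r\ge\sum_k\pi_k\Delta_k\ge\frac1{2K}\sum_k\Delta_{k-1}.$$

By Lemma 1(a), block $r$ contributes at most $4KU_r$ and $6KU_r$ to the two sums in (5.5). Because $\mathcal X$ has diameter 2, we may replace $U_r$ by $\min\{U_r,1\}$ in both bounds. The inequality $\log(1+v/2)\ge v/3$ on $[0,1]$ gives $\sum_r\min\{U_r,1\}\le3\ell$, which proves (5.5). ∎

**Theorem 1** (Lipschitz losses)**.** *On $\mathcal C_\infty$, Algorithm 1 satisfies*

$$\mathrm{Loc}\le3\alpha+2\delta,\qquad \mathrm{Drift}\le\sqrt{\frac6R\log\Big(3+\frac2{\alpha^2R}\Big)},\qquad \mathrm{Glob}\le\mathrm{Loc}+\mathrm{Drift}.$$

**Proof.** By (4.1), $\mathbb E\mathcal E\le dT/W_1\le W_1/2$. The first claim follows from (5.3), unbiasedness, convexity and $W_{R+1}\ge W_1$. The third follows from the Lipschitz property.

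For the second claim, we bound the growth of $W_r$. The Jensen gap of a 1-smooth function is at most half the variance, so

$$U_r\le\tfrac12\operatorname{avg}_m\sum_k\pi_k\|\theta_k^m-\theta_0\|^2.$$

Unrolling (4.2) gives

$$W_r(\theta_k^m-\theta_0)=-\sum_{j\le k}\Big(\frac K{K+1}\Big)^{k-j+1}g_j^m.$$

Split each $g_j^m$ into its conditional mean, of norm at most 1, and a martingale difference. This bounds the second moment of the sum by $2K^2+4dK$. Since $W_{r+1}^2\le W_r^2(1+\frac54U_r)$, we get

$$\frac{\mathbb EW_{R+1}^2}{W_1^2}\le1+\frac{5R(K^2+2dK)}{4W_1^2}\le3+\frac2{\alpha^2R}.$$

Hence $\mathbb E\ell\le\frac12\log(3+2/(\alpha^2R))$. The mean $\bar x_t$ minimizes the average squared distance to the $x_t^m$, so (5.5) and Cauchy–Schwarz give $\mathrm{Drift}^2\le12\,\mathbb E\ell/R$. ∎

### 5.3 Smooth losses

**Lemma 4** (Second stage)**.** *On $\mathcal C_h$, conditionally on the history at the switch, the second stage has expected cumulative regret at most $17\overline W$ against $x^\star$ for the losses $f_t^m$. This holds for both the local-play and the global-model regret.*

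The proof is in Appendix B. It shows that the gain from moving within a block covers both the curvature of the losses and the second-order cost of the server step.

**Theorem 2** (Smooth losses)**.** *Let $\beta=\max\{\alpha,8h/R\}$. On $\mathcal C_h$, two-stage FED-DUET satisfies*

$$\mathrm{Loc}\le5\alpha+2\delta,\qquad \mathrm{Glob}\le45\beta+\frac{24h}R\log\frac{14\beta}\alpha+2\delta.$$

**Proof.** Let $N$ be the number of first-stage blocks. Whether $t\le NK$ is known before step $t$, so (4.1) applies to the stopped sums in Lemma 3. We always have $W_{N+1}\le13.5\overline W$. If $N<R$, we also have $W_{N+1}\ge9\overline W$.

By (5.3) and Lemma 4, the cumulative local-play regret is at most

$$4.5W_1+\mathbb E\big[-2W_{N+1}+17\overline W\,\mathbf 1\{N<R\}\big]\le4.5W_1.$$

In the first stage, the Lipschitz property, smoothness and convexity give

$$f_t(\bar x_t)-f_t(x^\star)\le\|\bar x_t-\tilde x_t\|+\operatorname{avg}_m\Big[\langle\nabla f_t^m(x_t^m),\tilde x_t-x^\star\rangle+\frac h2\|x_t^m-\tilde x_t\|^2\Big].$$

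By (5.4), (5.5) and Lemma 4, the cumulative global-model regret is at most

$$27\overline W+\frac{W_1}2+(18+6h)K\log\frac{14\overline W}{W_1}+17\overline W.$$

Divide by $T$, using $\overline W=\beta T$ and $h\ge1$. ∎

For targets $a,b\in(0,1]$, define

$$\Lambda=1+\log\max\{1,b/a\},\qquad \kappa=\min\{h,1/b\}.$$

**Corollary 1** (Sufficient communication)**.** *Let $C=10^5$ and $T\ge Cd/\min\{a,b\}^2$.*

*(i) If $R\ge C\kappa\Lambda/b$, FED-DUET attains $\mathrm{Loc}\le a$ and $\mathrm{Glob}\le b$ on $\mathcal C_h$.*

*(ii) If $R\ge C\Lambda/b^2$, it attains $\mathrm{Loc}\le a$ and $\mathrm{Drift}\le b$ on $\mathcal C_\infty$.*

**Proof.** Replacing $a$ by $\min\{a,b\}$ leaves $\Lambda$ unchanged, so assume $a\le b$. Take $\alpha=a/200$ and $\delta\le a/200$. Both theorems then give $\mathrm{Loc}\le a/20$.

If $R\ge C\Lambda/b^2$, the logarithm in Theorem 1 is at most $\log(3+2b^2/a^2)\le2\Lambda$. Thus $\mathrm{Drift}\le b\sqrt{12/C}$. This proves (ii), and also (i) when $\kappa=1/b$.

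If $\kappa=h$ and $R\ge Ch\Lambda/b$, then $\beta\le b/200$. The logarithm in Theorem 2 is at most $\log(14b/a)\le3\Lambda$. Hence $\mathrm{Glob}\le47b/200+72b/C\le b$. ∎

## 6 MATCHING LOWER BOUNDS

The bounds in this section hold for every $K$. They hold even if each client is shown all of its own loss functions for the current block in advance.

### 6.1 Hard sequences

One group of clients receives linear signals whose strength doubles from phase to phase. The losses may stop after any phase, so small local-play regret forces a response across all these scales. The other group sometimes receives a penalty on that response, and the first group cannot tell when.

**Lemma 5** (Multiscale bound)**.** *Let $M\ge2$. Let $n,J$ be positive integers with $nJ\le R$ and $4^{J-1}\le\max\{1,b/a\}$. Suppose that one of the following holds.*

*(i) $nJ\le d$, $n\le h^2$, and some algorithm has $\mathrm{Loc}\le a$ and $\mathrm{Glob}\le b$ throughout $\mathcal C_h$.*

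*(ii) $a\le b$, and some algorithm has $\mathrm{Loc}\le a$ and $\mathrm{Drift}\le b$ for all 1-Lipschitz linear losses.*

*Then $bR\ge J\sqrt n/6144$.*

**Proof.** Put $Z=K\sqrt n/3$ and suppose, for a contradiction, that

$$bT/Z<J/2048.\tag{6.1}$$

*Construction for (i).* Let $\mathcal M_1$ consist of $\lceil M/2\rceil$ clients and $\mathcal M_2$ of the rest. Then $p=|\mathcal M_1|/M\in[1/2,2/3]$. Divide the first $nJ$ blocks into $J$ phases of $n$ blocks each. Draw independent uniform $\sigma_i\in\{-1,1\}$ and $\tau_i\in\{0,1\}$ for $i\le nJ$.

Let $\psi(w)=\max_{|v|\le1}(vw-v^2/2)$ be the Huber function. It is nonnegative, convex, 1-Lipschitz and 1-smooth, with $\psi(0)=0$. Write $x[i]$ for coordinate $i$. If block $i$ lies in phase $j$, then throughout that block all objectives of client $m$ equal

$$\phi_t^m(x)=\begin{cases}-\dfrac{\rho_j\sigma_i\,x[i]}{3p},&m\in\mathcal M_1,\\[2ex]\dfrac{\tau_i\,\psi(\sqrt n\,x[i])}{3(1-p)\sqrt n},&m\in\mathcal M_2.\end{cases}$$

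The numbers $\rho_j\in(0,1]$ are chosen below, and all later losses are zero. Every realization lies in $\mathcal C_h$ because $\sqrt n\le h$. From now on, expectations include $\sigma$ and $\tau$.

*Losses in one phase.* Define the response in phase $j$ by

$$\omega_j=\frac1{K\sqrt n}\sum_{i\in\text{phase }j}\ \sum_{t\in\text{block }i}\mathbb E\big[\sigma_i\bar x_t[i]\big].$$

During block $i$, the sign $\sigma_i$ is independent of the pair formed by $\tau_i$ and the decisions of $\mathcal M_2$. Likewise, $\tau_i$ is independent of the pair formed by $\sigma_i$ and the decisions of $\mathcal M_1$. Therefore

$$\mathbb E\big[\sigma_i\bar x_t[i]\,\big|\,\tau_i=1\big]=\mathbb E\big[\sigma_i\bar x_t[i]\big]=\frac1M\sum_{m\in\mathcal M_1}\mathbb E\big[\sigma_i x_t^m[i]\big].$$

Dropping the nonnegative penalties gives

$$\mathbb E\sum_{t\in\text{phase }j}\operatorname{avg}_m\phi_t^m(x_t^m)\ge-2Z\rho_j|\omega_j|.\tag{6.2}$$

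Since $\psi$ is even, Jensen's inequality conditional on $\tau_i=1$, and then over the steps of the phase, gives

$$\mathbb E\sum_{t\in\text{phase }j}\phi_t(\bar x_t)\ge Z\big[\tfrac12\psi(\omega_j)-\rho_j\omega_j\big].\tag{6.3}$$

Let $x^{(j)}\in\mathcal X$ have coordinate $\sigma_i(1-\tau_i)/\sqrt n$ for each $i$ in phase $j$, and zeros elsewhere. It pays no penalty. Its expected loss is $-Z\rho_j/2$ in phase $j$ and zero in the other phases.

*The case $a>b$.* Here $J=1$. Take $\rho_1=1/4$. Comparing with $x^{(1)}$ and using $\psi(w)\ge w/2-1/8$ in (6.3) gives $bT/Z\ge1/16$. This contradicts (6.1).

*The case $a\le b$.* Take $\rho_j=2^{j-J}/128$. By (6.1) and $J2^J\le4^J\le4b/a$,

$$aT/Z<2^{-J}/512\le\rho_j/4\quad\text{for every }j.$$

Setting all losses after phase $j$ to zero does not change the decisions up to the end of that phase. Apply the local-play guarantee to this truncated sequence, with comparator $x^{(j)}$. By (6.2),

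$$\frac{\rho_j}2-2\sum_{l\le j}\rho_l|\omega_l|\le\frac{\rho_j}4,\qquad\text{so}\qquad \sum_{l\le j}2^{l-j}|\omega_l|\ge\frac18.$$

Summing over $j$ yields

$$\sum_{j=1}^J|\omega_j|\ge J/16.\tag{6.4}$$

Now apply the global-model guarantee to the full sequence, with comparator 0. Using $\psi(w)\ge|w|/16-1/512$ and $\rho_j\le1/128$ in (6.3),

$$\frac{bT}Z\ge\sum_j\Big(\frac3{128}|\omega_j|-\frac1{1024}\Big)\ge\frac J{2048}.$$

This contradicts (6.1) and proves (i).

*Modification for (ii).* Use coordinate 1 in every block, including in the definition of $\omega_j$, and give $\mathcal M_2$ zero losses. Then (6.2) still holds. Let $S_j=\sum_{i\in\text{phase }j}\sigma_i$ and $x^{(j)}=\operatorname{sign}(S_j)e_1$. From $\mathbb ES_j^2=n$ and $\mathbb ES_j^4\le3n^2$, Hölder's inequality gives $\mathbb E|S_j|\ge\sqrt n/2$.

Thus $x^{(j)}$ has expected loss at most $-Z\rho_j/2$ in phase $j$, and expected loss zero in earlier phases. Inequality (6.4) follows as before. For $m\in\mathcal M_2$ and $t$ in block $i$, independence gives

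$$\mathbb E\|x_t^m-\bar x_t\|\ge\big|\mathbb E[\sigma_i\bar x_t[1]]\big|.$$

At least a third of the clients lie in $\mathcal M_2$, so $bT\ge Z\sum_j|\omega_j|\ge ZJ/16$. This again contradicts (6.1). ∎

### 6.2 The optimal number of rounds

**Theorem 3** (Necessary communication)**.** *There is a universal $c>0$ such that the following hold for $M\ge2$ and $b\le c$.*

*(i) If $d\ge\min\{R,\kappa^2\Lambda\}$, every algorithm with $\mathrm{Loc}\le a$ and $\mathrm{Glob}\le b$ on $\mathcal C_h$ has $R\ge c\kappa\Lambda/b$.*

*(ii) If $a\le b$, every algorithm with $\mathrm{Loc}\le a$ and $\mathrm{Drift}\le b$ on 1-Lipschitz linear losses has $R\ge c\Lambda/b^2$, in every dimension.*

**Proof.** Let $J=1+\lfloor\log_4\max\{1,b/a\}\rfloor$, so that $\Lambda/3\le J\le\Lambda$. If $R<J$, Lemma 5 with $R$ phases of one block gives $b\ge1/6144$, which is false for small $c$. Hence $R\ge J$.

For (i), take $n=\lfloor\min\{R/J,\kappa^2\}\rfloor\ge1$. Lemma 5 gives

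$$bR\ge\frac{\min\{\sqrt{RJ},\,\kappa J\}}{6144\sqrt2}.$$

So $R=\Omega(J/b^2)$ or $R=\Omega(\kappa J/b)$. Since $\kappa\le1/b$, either one proves the claim. For (ii), take $n=\lfloor R/J\rfloor$, which gives the first alternative. ∎

**Interpretation.** Corollary 1 and Theorem 3 match up to universal constants. The global model alone needs order $\kappa/b$ rounds. Lowering the local-play target to $2^{-j}b$ multiplies this by order $1+j$.

For example, take Lipschitz losses with $K\ge d\ge R$ and $M\ge2$, and require $\mathrm{Loc}\le5\sqrt{d/T}$. The best possible global-model regret is then

$$\Theta\Big(\min\Big\{1,\sqrt{\log(3+K/d)/R}\Big\}\Big).$$

The upper bound is Theorem 1 with $\alpha=\sqrt{2d/T}$ and small $\delta$. For the lower bound with $b\le c$, Theorem 3 first gives $b=\Omega(R^{-1/2})$. This implies $\Lambda=\Omega(\log(3+K/d))$, and a second application gives the claim.

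Smooth losses also separate global-model regret from drift. With $h=1$ and $T\ge dR^2$, Theorem 2 with $\alpha=8/R$ makes both regrets $\mathcal O(1/R)$. By Theorem 3(ii), any algorithm with that local-play regret has worst-case drift $\Omega(\sqrt{\log R/R})$ for large $R$. No argument through $\mathrm{Glob}\le\mathrm{Loc}+\mathrm{Drift}$ that bounds the two terms separately can therefore reach the optimal smooth rate.

**Scope of the results.** The adversary is oblivious and synchronization is periodic. The condition $T\gtrsim d/a^2$ is the usual single-learner horizon for two-point feedback, and we do not optimize its dependence on $M$. We do not claim that Corollary 1(i) is tight below the dimension in Theorem 3(i), or for smoothness $h<1$.

## 7 CONCLUSION

Controlling local-play and global-model regret together costs a factor $\Theta(1+\log(b/a))$ in communication over controlling the global model alone. One scalar per client and block suffices to attain this cost, because the Jensen gap that bounds the drift also pays for reducing it. Signals of geometrically increasing strength show that no algorithm can avoid the logarithm.

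## REFERENCES

J. Abernethy, E. Hazan, and A. Rakhlin. Competing in the dark: An efficient algorithm for bandit linear optimization. COLT, 2008.

Anonymous. Fed-MOZOO: Federated multi-objective online zeroth-order optimization with intermittent communication. Under review at ICLR, 2027.

F. Bach. Self-concordant analysis for logistic regression. Electronic Journal of Statistics, 4, 2010.

O. Dekel, R. Gilad-Bachrach, O. Shamir, and L. Xiao. Optimal distributed online prediction using mini-batches. JMLR, 13, 2012.

S. de Rooij, T. van Erven, P. Grünwald, and W. Koolen. Follow the leader if you can, hedge if you must. JMLR, 15, 2014.

E. Even-Dar, M. Kearns, Y. Mansour, and J. Wortman. Regret to the best vs. regret to the average. Machine Learning, 72, 2008.

A. Flaxman, A. Kalai, and H. B. McMahan. Online convex optimization in the bandit setting: Gradient descent without a gradient. SODA, 2005.

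M. Kapralov and R. Panigrahy. Prediction strategies without loss. NeurIPS, 2011.

W. Koolen. The Pareto regret frontier. NeurIPS, 2013.

T. Li, A. K. Sahu, M. Zaheer, M. Sanjabi, A. Talwalkar, and V. Smith. Federated optimization in heterogeneous networks. MLSys, 2020.

K. K. Patel, L. Wang, A. Saha, and N. Srebro. Federated online and bandit convex optimization. ICML, 2023.

H. Sahu, P. Jawanpuria, and P. Sharma. FedSEA: Achieving benefit of parallelization in federated online learning. arXiv:2604.19336, 2026.

O. Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. JMLR, 18, 2017.

H. Yuan, M. Zaheer, and S. Reddi. Federated composite optimization. ICML, 2021.

## A PROOF OF LEMMA 1

Write $s=\Phi(\theta)\ge1$. Then $z=\theta/s$ and $A=(I-zz^\top)/s$, so $s^{-3}I\preceq A\preceq s^{-1}I$. Differentiating $\|u\|_A^2$ in the direction $v$ gives

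$$D^3\Phi(\theta)[v,u,u]=-\frac{\langle z,v\rangle\|u\|_A^2+2\langle z,u\rangle\langle u,Av\rangle}s.$$

We have $|\langle z,u\rangle|\le s^{3/2}\|u\|_A$ and $|\langle u,Av\rangle|\le s^{-1/2}\|u\|_A\|v\|$. Therefore

$$|D^3\Phi(\theta)[v,u,u]|\le3\|v\|\,\|u\|_A^2.\tag{A.1}$$

(a) Since $\Phi$ is convex and 1-smooth,

$$\tfrac12\|\nabla\Phi(\theta^m)-\nabla\Phi(\bar\theta)\|^2\le\Phi(\theta^m)-\Phi(\bar\theta)-\langle\nabla\Phi(\bar\theta),\theta^m-\bar\theta\rangle.$$

Averaging gives the first bound. By (A.1), $3\Phi-\langle v,\nabla\Phi\rangle$ is convex for every unit vector $v$. Applying Jensen's inequality and maximizing over $v$ gives the second.

(b) Integrating (A.1) along the segment gives $\nabla^2\Phi(\theta+qv)\preceq e^{3/8}A\preceq2A$ for $q\in[0,1]$. Taylor's theorem gives the claim.

(c) We have $\|z\|^2=1-s^{-2}$, $Az=z/s^3$ and $\|z\|/s\le1/2$. Hence

$$\|z+Av\|^2\le1-s^{-2}\big(1-\|v\|-\|v\|^2\big)\le1.\qquad∎$$

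## B PROOF OF LEMMA 4

Write $W=\overline W$, and condition on the start of a second-stage block. The vectors $\gamma_k^m=\nabla f_k^m(z)$ are then deterministic. The estimates $\hat g_k^m$ are independent across $k$, with mean $\gamma_k^m$ and second moment at most $4d$.

**Noise and clipping.** The means $w_k^m=\mathbb Ey_k^m$ satisfy (4.2), starting from zero with gradients $\gamma_k^m$. Thus

$$\|w_k^m\|\le K/W\le1/8,\qquad \mathbb E\|y_k^m-w_k^m\|^2\le\varepsilon:=4dK/W^2.$$

For $\|w\|\le1/8$, we have $\Pi w=w$ and

$$\|\Pi y-y\|\le(\|y-w\|-1/4)_+\le\|y-w\|^2.$$

Since $\Pi$ is nonexpansive, $v_k^m=\Pi y_k^m$ satisfies

$$\|\mathbb Ev_k^m-w_k^m\|\le\varepsilon,\qquad \mathbb E\|v_k^m-w_k^m\|^2\le\varepsilon.\tag{B.1}$$

By convexity, (B.1) also holds for the client averages.

**Loss within the block.** Let $(f_k,\gamma_k,v_k,w_k)$ denote either one client's quantities or their averages over clients. In both cases the corresponding decision is $x_k=z+(1-\xi_k)Av_{k-1}$, and $\xi_k$ is independent of $v_{k-1}$. Smoothness, $A\preceq I$ and (B.1) give

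$$\mathbb Ef_k(x_k)\le f_k(z)+\tfrac12\big[\langle\gamma_k,Aw_{k-1}\rangle+h\|w_{k-1}\|_A^2+(1+h)\varepsilon\big].$$

Here $(1+h)\varepsilon\le d/W$, because $W\ge8hK$ and $h\ge1$.

Put $D=\sum_k\pi_k\|w_k\|_A^2$. Then $h\sum_k\|w_{k-1}\|_A^2\le2hKD\le WD/4$. Lemma 2 with $\Psi=\frac12\|\cdot\|_A^2$, together with Jensen's inequality, gives

$$\sum_k\langle\gamma_k,Aw_{k-1}\rangle\le-WD+\frac K{2W},\qquad D\ge\frac{\|\sum_k\gamma_k\|_A^2}{4W^2}.$$

Combining these bounds,

$$\sum_k\mathbb Ef_k(x_k)\le\sum_k f_k(z)-\frac{\|\sum_k\gamma_k\|_A^2}{16W}+\frac{dK}W.$$

Let $\mu=\operatorname{avg}_m\sum_k\gamma_k^m$. For the global model, use the last inequality directly. For local play, average it over clients and use convexity of $\|\cdot\|_A^2$. By convexity of the losses, both expected block regrets are at most

$$\langle\mu,z-x^\star\rangle-\frac{\|\mu\|_A^2}{16W}+\frac{dK}W.\tag{B.2}$$

**The server step.** The increment $\theta^+-\theta$ has mean $-\mu/(16W)$, of norm at most $1/8$. Its variance is at most $4dK/(16W)^2$. Define

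$$\Gamma(\theta)=16W\big(\Phi(\theta)-\langle\theta,x^\star\rangle\big)\ge0.$$

Using 1-smoothness of $\Phi$ for the noise and Lemma 1(b) for the mean,

$$\mathbb E\Gamma(\theta^+)-\Gamma(\theta)\le-\langle\mu,z-x^\star\rangle+\frac{\|\mu\|_A^2+2dK}{16W}.$$

So (B.2) is at most $\Gamma(\theta)-\mathbb E\Gamma(\theta^+)+2dK/W$. Summing over the second-stage blocks bounds both regrets by

$$\Gamma(0)+\frac{2dT}W\le17W,$$

since $\Gamma(0)=16W$ and $W^2\ge2dT$. ∎
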